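\documentclass[journal, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ktsf}{\kappa_{\mathrm{TSF}}}

\begin{document}
\title{Interlacing Bounds the KAN Hessian\\ Under Temporal Autocorrelation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Zeng, Wang and Wang bounds the leading-order Hessian of a
single-layer Kolmogorov--Arnold Network (KAN) in terms of the autocorrelation
matrix of its inputs. Most of their proof concerns the first non-degenerate
eigenvalue, which they estimate by decomposing the orthogonal complement of the
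null space. We replace this part by counting linear conditions. With $p$ input
lags, the Hessian form equals one Kronecker product when $p-1$ linear conditions
hold, and another when a single condition holds. Eigenvalue interlacing then
gives the lower and the upper bound. The resulting proof is self-contained and
recovers every inequality of the theorem. It also improves the lower bound on
the effective condition number by a factor of two, which is best possible.
\end{abstract}

\section{Introduction}

In time series forecasting (TSF), a model predicts the next value of a sequence
from a window of its past values. Kolmogorov--Arnold Networks
(KANs)~\cite{kan} are attractive for this task because their spline
parameterization is well conditioned when the inputs are independent. Wang,
Siegel, Liu and Hou~\cite{wslh} proved this for a single layer with uniform
inputs, and proposed it as the reason why KANs show little spectral bias.

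However, the entries of a window are usually correlated. For pairwise Gaussian
inputs, Guo and Zhang~\cite{gz} showed that the extreme eigenvalues of the
correlation matrix control the variance of any additive model. For KANs, Zeng,
Wang and Wang~\cite{zww} introduced a leading-order Hessian $M$ built from the
$p\times p$ autocorrelation matrix $R$. Their Theorem~1 gives two-sided bounds
on the largest eigenvalue of $M$, on its first non-degenerate eigenvalue
$\lambda_p(M)$, and on the ratio of the two. Theirs is the only proof we know.
Its difficulty lies in $\lambda_p(M)$, which has $p-1$ zero eigenvalues below it.

In this paper, we bound $\lambda_p(M)$ without locating the null space. Our
starting point is the proof of~\cite[Theorem~4.1]{wslh}, which treats $R=I_p$
by writing the Hessian form in terms of the means of the edge functions and
bounding $\lambda_p(M)$ from below by the Courant--Fischer theorem. We observe
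that, for every $R$, suitable linear conditions on these means turn the form
into an exact Kronecker product.

Our contributions are the following:
\begin{itemize}
\item We obtain both bounds on $\lambda_p(M)$ from one identity and one
dimension count. This replaces Appendix~C of~\cite{zww}. The bounds on
$\lmax(M)$ are easier, and for them we condense the argument of~\cite{zww}.
\item With no further work, we raise the lower bound on the effective condition
number from $\lmax(R)/(2\lmin(R))$ to $\lmax(R)/\lmin(R)$.
\item We show by two examples that the constants are now optimal.
\end{itemize}

\section{Background}

\subsection{KANs}

As in~\cite{wslh,zww}, we take a KAN with one layer and no residual term. With
one output, it is a sum of $p$ edge functions,
\begin{equation}
f_{\bz}(\mathbf{x})=\sum_{j=1}^{p}\bz_j^\top\bb(x_j),
\qquad \bz=(\bz_1,\ldots,\bz_p)\in\mathbb{R}^{pm},
\end{equation}
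where $\bb=(B_1,\ldots,B_m)^\top$ lists $m\ge2$ B-splines of degree $k$. The
inputs lie in the spline domain, on which the B-splines form a partition of
unity: $\one_m^\top\bb=1$.

\subsection{Eigenvalue Interlacing}

Eigenvalues of symmetric matrices are numbered
$\lambda_1\le\lambda_2\le\cdots$, and $\|\cdot\|$ is the spectral norm, so that
$\|A\|=\lmax(A)$ for $A\succeq0$. The eigenvalues of $A\otimes B$ are the
products $\lambda_i(A)\lambda_\ell(B)$.

We use the classical interlacing principle (see~\cite[Sections~4.2--4.3]{hj}) in
the following form. \emph{If the quadratic forms of two symmetric $n\times n$
matrices $A$ and $B$ agree on a subspace $U$ defined by $c$ linear conditions,
then}
\begin{equation}
\lambda_i(A)\le\lambda_{i+c}(B),\qquad 1\le i\le n-c.
\label{eq:interlace}
\end{equation}
Indeed, lying in $U$ and being orthogonal to the first $i-1$ eigenvectors of
$A$ amount to $i+c-1$ linear conditions. Some unit vector $\bz$ in the span of
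the first $i+c$ eigenvectors of $B$ therefore satisfies them all, and
$\lambda_i(A)\le\bz^\top A\bz=\bz^\top B\bz\le\lambda_{i+c}(B)$.

\section{Conditioning of KANs in Time Series Forecasting}

\subsection{Problem Setup and Notation}

Let $\mathbf{X}=(X_1,\ldots,X_p)$ consist of $p$ consecutive values of a
stationary series. Let $R$ be its correlation matrix, so that $R\succeq0$ and
$R_{jj}=1$, and let $J_p$ be the $p\times p$ matrix of ones. Put
\begin{equation}
\bnu=\mathbb{E}[\bb(X_1)],\qquad
C=\mathbb{E}[\bb(X_1)\bb(X_1)^\top],\qquad
D=\bnu\bnu^\top,\qquad S=C-D.
\end{equation}
The matrix $S$ is the covariance matrix of $\bb(X_1)$. It is singular because
$\one_m^\top\bb(X_1)$ is constant. Hence
\begin{equation}
0\preceq S\preceq C,\qquad \lambda_1(S)=0.
\label{eq:S}
\end{equation}

\subsection{Leading-Order Hessian}

The loss $\frac12\mathbb{E}[(y-f_{\bz}(\mathbf{X}))^2]$ is quadratic in $\bz$,
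and block $(j,j')$ of its Hessian is
$\mathbb{E}[\bb(X_j)\bb(X_{j'})^\top]
=D+\operatorname{Cov}(\bb(X_j),\bb(X_{j'}))$.
The theorem of~\cite{zww} concerns the following model of this Hessian.

\begin{assumption}[Covariance-transfer closure of~\cite{zww}]
\label{ass:closure}
Each $\operatorname{Cov}(\bb(X_j),\bb(X_{j'}))$ is replaced by $R_{jj'}S$. The
resulting leading-order Hessian is
\begin{equation}
M=J_p\otimes D+R\otimes S.
\label{eq:M}
\end{equation}
\end{assumption}

From now on, $M$ is exactly the matrix~\eqref{eq:M}. Let $a_j=\bnu^\top\bz_j$
be the mean of the $j$-th edge function, so that
$\bz_j^\top D\bz_{j'}=a_ja_{j'}$. Since also $M=R\otimes C+(J_p-R)\otimes D$,
and $J_p-R$ has zero diagonal,
\begin{equation}
\bz^\top M\bz
=\bz^\top(R\otimes C)\bz+\sum_{j\ne j'}(1-R_{jj'})\,a_ja_{j'}
=\bz^\top(R\otimes S)\bz+\Big(\sum_{j}a_j\Big)^2 .
\label{eq:key}
\end{equation}
Each of the two correction terms can be removed by linear conditions on the
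means, and this gives the following comparison.

\begin{proposition}[Comparison with two Kronecker products]
\label{prop:compare}
Under Assumption~\ref{ass:closure},
\begin{equation}
\lambda_1(R\otimes C)\le\lambda_p(M)\le\lambda_{p+1}(R\otimes S).
\label{eq:compare}
\end{equation}
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:compare}. \hfill$\square$

\subsection{Effective Condition Number}

Following~\cite{zww}, set $\ktsf(M)=\lmax(M)/\lambda_p(M)$.

\begin{theorem}[Bounds for the leading-order Hessian]
\label{thm:main}
Let $R$ be positive definite. Under Assumption~\ref{ass:closure},
\begin{gather}
\tfrac12\lmax(R)\lmax(C)\le\lmax(M)\le p\,\lmax(C),
\label{eq:top}\\
\lmin(R)\lmin(C)\le\lambda_p(M)\le\lmin(R)\lmax(C).
\label{eq:bottom}
\end{gather}
If $C$ is nonsingular, so that $C_k=\lmax(C)/\lmin(C)$ is defined, then
\begin{equation}
\frac{\lmax(R)}{\lmin(R)}\le\ktsf(M)\le\frac{p}{\lmin(R)}\,C_k .
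\label{eq:kappa}
\end{equation}
\end{theorem}

\noindent\emph{Proof.} Appendix~\ref{app:top} proves~\eqref{eq:top}, and
Appendix~\ref{app:bottom} proves~\eqref{eq:bottom} and~\eqref{eq:kappa}.
\hfill$\square$

This is Theorem~1 of~\cite{zww}, except that the left side of~\eqref{eq:kappa}
is twice as large as it is there.

\subsection{Discussion}

To bound $\lambda_p(M)$ from below, the proof in~\cite{zww} identifies the null
space of $M$ and parameterizes its orthogonal complement. It then replaces $R$
by $\lmin(R)I_p$, splits the coefficients into an average over lags and
deviations from it, and estimates the two parts separately, using interlacing
between $S$ and $C$ for the second. The upper bound comes from a different
argument, with a test vector orthogonal to both $\one_m$ and $\bnu$.

Applying interlacing to $M$ itself removes all of these steps. The subspace
in~\eqref{eq:interlace} need not be invariant under $M$ or orthogonal to its
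null space. Only the number of conditions matters, so we can choose conditions
that leave no correction term to estimate.

The proof also covers every $m\ge2$, whereas the test vector of~\cite{zww} is
guaranteed to exist only for $m\ge3$. The value $m=1$ must be excluded: there
$C=1$ and $M=J_p$, and the upper bound in~\eqref{eq:bottom} fails for $p\ge2$.

\section{Examples}

This section examines the constants and is not used in the proof. Both examples
take splines of degree zero, that is, indicators of $m$ cells. Then $\bnu$
lists the cell probabilities and $C=\operatorname{diag}(\bnu)$.

\subsection{The Condition Number Bounds Are Sharp}

Let the cells be equally likely. Then $C=I_m/m$, and $mD$ and $mS$ are
complementary orthogonal projections. By~\eqref{eq:M}, the nonzero eigenvalues
of $M$ are $p/m$ and the numbers $\lambda_i(R)/m$. Thus both bounds
in~\eqref{eq:bottom} and the upper bounds in~\eqref{eq:top}
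and~\eqref{eq:kappa} are equalities. Moreover, $\ktsf(M)$ is $p/\lmax(R)$ times
its lower bound, and this factor tends to $1$ for $R_{jj'}=\rho^{|j-j'|}$ as
$\rho\uparrow1$.

\subsection{The Largest Eigenvalue Needs the Factor One Half}

Let $p=2$ and $R_{12}=-\rho$ with $0<\rho<1$. Give the first cell probability
$1/2$ and the others equal probabilities, and let $P$ be the projection onto
the first coordinate of $\mathbb{R}^m$. As $m\to\infty$, both $D-P/4$ and
$S-P/4$ tend to zero in norm. Hence $\|M\|\to\|J_2+R\|/4=(3-\rho)/4$, while
$\|R\|\|C\|=(1+\rho)/2$. The ratio of these values tends to $1/2$ as
$\rho\uparrow1$, so the constant $1/2$ in~\eqref{eq:top} cannot be increased in
general.

\section{Conclusion}

We have shown that the first non-degenerate eigenvalue of the leading-order KAN
Hessian lies between eigenvalues of $R\otimes C$ and $R\otimes S$. This gives a
short proof of the theorem of Zeng, Wang and Wang, and shows that the effective
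condition number is at least the condition number of $R$. Like the original
theorem, the result concerns the leading-order matrix and does not assess the
accuracy of the closure.

\appendices

\section{Proof of Proposition~\ref{prop:compare}}
\label{app:compare}

Under the $p-1$ conditions $a_2=\cdots=a_p=0$, every product $a_ja_{j'}$ with
$j\ne j'$ vanishes, so the forms of $R\otimes C$ and $M$ agree
by~\eqref{eq:key}. Then~\eqref{eq:interlace} with $i=1$ and $c=p-1$ gives
$\lambda_1(R\otimes C)\le\lambda_p(M)$.

Under the single condition $a_1+\cdots+a_p=0$, the forms of $M$ and
$R\otimes S$ agree by~\eqref{eq:key}. Then~\eqref{eq:interlace} with $i=p$ and
$c=1$ gives $\lambda_p(M)\le\lambda_{p+1}(R\otimes S)$.

\section{Bounds for $\lmax(M)$}
\label{app:top}

Both $J_p$ and $R$ are positive semidefinite with trace $p$, so both are
$\preceq pI_p$. Since $D,S\succeq0$, we get
$M\preceq pI_p\otimes(D+S)=pI_p\otimes C$, which gives the upper bound
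in~\eqref{eq:top}.

For the lower bound we argue as in~\cite[Appendix~B]{zww}. Both summands
of~\eqref{eq:M} are positive semidefinite, so
\begin{equation}
\|M\|\ge\|R\|\|S\|
\qquad\text{and}\qquad
\|M\|\ge p\|D\|\ge\|R\|\|D\|.
\label{eq:summands}
\end{equation}
Adding these gives $2\|M\|\ge\|R\|(\|S\|+\|D\|)\ge\|R\|\|C\|$.

\section{Bounds for $\lambda_p(M)$ and $\ktsf(M)$}
\label{app:bottom}

The left side of~\eqref{eq:compare} equals $\lmin(R)\lmin(C)$. Among the
eigenvalues $\lambda_i(R)\lambda_\ell(S)$ of $R\otimes S$, the $p$ with
$\ell=1$ vanish by~\eqref{eq:S}. Since $m\ge2$, the pair $(i,\ell)=(1,m)$
supplies one more, equal to $\lmin(R)\|S\|$. So the right side
of~\eqref{eq:compare} is at most this number, and
\begin{equation}
\lmin(R)\lmin(C)\le\lambda_p(M)\le\lmin(R)\|S\|.
\label{eq:strong}
\end{equation}
As $\|S\|\le\|C\|$ by~\eqref{eq:S}, this proves~\eqref{eq:bottom}.

If $C$ is nonsingular, all terms of~\eqref{eq:strong} are positive.
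Appendix~\ref{app:top} gives $\|R\|\|S\|\le\|M\|\le p\|C\|$, and therefore
\begin{equation}
\frac{\|R\|\|S\|}{\lmin(R)\|S\|}
\le\frac{\|M\|}{\lambda_p(M)}
\le\frac{p\|C\|}{\lmin(R)\lmin(C)},
\end{equation}
which is~\eqref{eq:kappa}.

\end{document}
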